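# If Task Uncertainty Is the Question, Is MaxEnt RL the Answer?

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum entropy reinforcement learning (MaxEnt RL) is often described as a hedge against an uncertain task: its policies are said to act like Thompson sampling and to be good starting points for fine-tuning. Exact versions of these claims are known for one-step decisions, but the arguments break down when transitions are random. In this paper, we prove both claims in every finite, finite-horizon MDP. We construct independent, mean-zero, history-dependent reward errors whose effect on the fine-tuned value is exactly an entropy bonus. Under these errors, the MaxEnt policy is the best initialization for KL-regularized fine-tuning and, when fine-tuning is free, it coincides with Thompson sampling. We then prove two converses. On decision trees, our task distribution is the only one with this property, up to reward shaping. Among strictly concave regularizers, Shannon entropy is the only one for which such a task distribution always exists.

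## 1 Introduction

Reinforcement learning (RL) assumes that the reward function is known. MaxEnt RL [26] makes the same assumption, yet it pays the agent to act randomly. A common explanation is that the reward is only a guess, and that a policy which keeps its options open is easier to adapt once the real task is revealed [11]. This explanation does not say which uncertainty is being hedged, or why the hedge should be entropy.

Eysenbach and Levine [7] asked what problem MaxEnt RL solves, and proposed uncertainty about the reward as the answer. They described MaxEnt RL as a form of Thompson sampling [24], and suggested that it might solve meta-learning problems. Their result on unknown tasks, however, assumes that some policy can generate a prescribed distribution over trajectories. With stochastic dynamics this assumption usually fails, because the agent does not control the transitions.

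The difficulty is easy to locate. In a bandit, Gumbel errors turn the maximum into a softmax [25]. An MDP alternates between maximizing over actions and averaging over next states, and an average of Gumbel variables is not Gumbel. We therefore ask: *is there a distribution over tasks that makes MaxEnt RL exactly right in a stochastic environment?*

We show that there is. Given the dynamics, a temperature $\alpha>0$ and a fine-tuning price $\lambda\ge0$, we construct a mean-zero reward error $\xi$ such that, for every reward $r$ and every initial policy $\nu$,

$$
\mathbb E_\xi\Big[\max_\pi\; J_{r+\xi}(\pi)-\lambda D_{\rm KL}(\pi\|\nu)\Big]
=\max_\pi\; J_r(\pi)+\alpha\mathcal H(\pi)-\lambda D_{\rm KL}(\pi\|\nu).
\tag{1}
$$

Here $J$ is expected return and $\mathcal H$ is policy entropy. The left side has an uncertain task and no entropy bonus. The right side has an entropy bonus and no uncertainty. It follows that MaxEnt RL finds the best initialization for this distribution of tasks and, at $\lambda=0$, that it is Thompson sampling.

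We also show that the correspondence is rigid. Requiring MaxEnt RL to be the solution determines the task distribution, through an explicit formula. Requiring any regularized form of RL to be the solution forces the regularizer to be Shannon entropy.

## 2 Preliminaries

We consider MDPs with finitely many states and actions, horizon $T$, transitions $p(s'\mid s,a)$ and a fixed initial state $s_1$. Time is part of the state, and every state is reachable. A random start can be modeled by an extra first step with one action.

A *history* is a sequence $h=(s_1,a_1,\dots,s_t)$ that is possible under the dynamics. Policies $\pi(a\mid h)$ and rewards $r(h,a)$ may depend on the history. We call them *Markov* if they depend on it only through its last state. An MDP is a *tree* if each state has exactly one history. We write $\pi(\tau)$ for the probability of trajectory $\tau$, and define

$$
J_r(\pi)=\mathbb E_\pi\sum_t r(h_t,a_t),\qquad
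\mathcal H(\pi)=-\mathbb E_\pi\sum_t\log\pi(a_t\mid h_t),\qquad
D_{\rm KL}(\pi\|\nu)=\mathbb E_\pi\sum_t\log\frac{\pi(a_t\mid h_t)}{\nu(a_t\mid h_t)}.
$$

Let $\operatorname{smax}_b(q)=b\log\sum_a e^{q_a/b}$ for $b>0$, and let $\operatorname{smax}_0=\max$. MaxEnt RL at temperature $b$ maximizes $J_r+b\mathcal H$. It is solved by the recursion [26]

$$
Q^b_r(h,a)=r(h,a)+\sum_{s'}p(s'\mid s,a)V^b_r(h,a,s'),\qquad
V^b_r(h)=\operatorname{smax}_b Q^b_r(h,\cdot),
\tag{2}
$$

where $s$ is the last state of $h$ and the sum is empty at time $T$. For $b>0$, the unique optimal policy is $\pi^b_r=e^{(Q^b_r-V^b_r)/b}$. The gradient of $V^b_r(s_1)$ with respect to $r$ is this policy's vector of visitation probabilities. For $b=0$, we let $\pi^0_r$ choose the lowest-numbered maximizing action.

Three lines of prior work are closest to ours.

**Random utility:** In a bandit, the softmax is the choice rule of an agent with Gumbel errors [25]. Rust [22] obtained recursion (2) from Gumbel shocks that are revealed only when the agent reaches them; see also [9, 18]. Such shocks act as additional state, and an agent that planned for them as a task would behave differently. Lorberbom et al. [16] perturb whole action sequences in advance, but they fix the environment's randomness before optimizing. Our planner knows the entire sampled task and none of the future transitions.

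**Optimal priors:** Learning one default policy for many KL-regularized tasks is a standard approach to transfer [23]. Its one-step form is the rational inattention problem [19], which has a closed-form solution when errors are logarithms of positive stable variables [3, 6]. The same variables underlie nested logit models [5, 8]. Thus the bandit case of (1) is essentially known. So is the deterministic case, in which trajectories can be treated as arms. Our contributions are the stochastic case and the two converses.

**Robustness and axioms:** MaxEnt RL solves a game against a reward adversary whose options are defined using logarithms of policies [7]. Pitis [21] derives the Boltzmann policy from axioms that include independence of irrelevant alternatives. Neither approach gives a distribution over tasks.

## 3 What Should an Agent Do Before It Knows Its Task?

Suppose that a manufacturer trains an assistant on a nominal reward $r$ and ships it to many customers. Each customer's true reward is $r+\xi$, for some error $\xi$. The customer fine-tunes the shipped policy $\nu$, paying $\lambda$ per nat of change, and obtains

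$$
F_\lambda(\nu;r+\xi)=\max_\pi\; J_{r+\xi}(\pi)-\lambda D_{\rm KL}(\pi\|\nu).
$$

Let $\pi_\xi$ denote the fine-tuned policy. When $\lambda=0$, we drop the KL term and take $\pi_\xi=\pi^0_{r+\xi}$. Which policy should the manufacturer ship?

**Definition 3.1.** Let a reward $r$, an integrable random error $\xi$ and a price $\lambda\ge0$ be given. For $\lambda>0$, a policy $\nu$ *solves the transfer problem* if it maximizes $\mathbb E_\xi F_\lambda(\nu;r+\xi)$. For $\lambda=0$, it does so if

$$
\nu(\tau)=\mathbb E_\xi[\pi_\xi(\tau)]\quad\text{for all }\tau. \tag{3}
$$

At $\lambda=0$, condition (3) says that $\nu$ behaves like Thompson sampling, which draws a task and follows its optimal policy for a whole episode. The two cases belong together because the same probability matching condition characterizes solutions at every price.

**Lemma 3.1.** *For $\lambda>0$, a policy with full support solves the transfer problem if and only if it satisfies (3).*

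This is the familiar optimality condition of rate-distortion theory [4]. We prove it in Appendix A.

Throughout, the law of $\xi$ may not depend on $r$. We want a single model of uncertainty that explains MaxEnt RL for all nominal rewards.

## 4 Maximum Entropy RL and Uncertain Tasks

Fix $\alpha>0$ and $\lambda\ge0$, and put $\sigma=\alpha+\lambda$. Our plan is to make the error in the value function have the same law at every history. Averaging over next states shrinks this error. We will choose the reward errors to restore exactly what the averaging removes.

### 4.1 The Task Distribution

For a nonnegative integrable function $f$ on $(0,\infty)$, let $\mathsf L(f)$ be the law with characteristic function

$$
t\mapsto\exp\int_0^\infty\big(e^{itx}-1-itx\big)\frac{f(x)}{x^2}\,dx .
$$

This law exists by the Lévy–Khintchine theorem. It has mean zero and variance $\int f$. Adding independent variables adds their functions $f$, and multiplying a variable by $c>0$ replaces $f(x)$ by $cf(x/c)$.

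Let $G$ be a standard Gumbel variable minus its mean $\gamma$. Then $\mathbb Ee^{itG}=e^{-i\gamma t}\Gamma(1-it)$. Malmstén's formula states that

$$
\log\Gamma(1+z)+\gamma z=\int_0^\infty\frac{e^{-zx}-1+zx}{x(e^x-1)}\,dx\qquad(\operatorname{Re}z>-1).
$$

Hence $bG\sim\mathsf L(g_b)$, where $g_b(x)=x/(e^{x/b}-1)$ and $g_0=0$. Differentiating $g_b$ in $b$ gives

$$
m(x):=g_\sigma(x)-g_\lambda(x)=\int_\lambda^\sigma\left(\frac{x/2b}{\sinh(x/2b)}\right)^2db .
$$

The function $m$ is therefore positive and decreasing. For a probability vector $p$, define

$$
m_p(x)=m(x)-\sum_{j:\,p_j>0}p_j\,m(x/p_j).
$$

Because $m$ is decreasing, $0\le m_p\le m$.

**Definition 4.1.** The *canonical errors* $\xi(h,a)$ are independent across history-action pairs. At the last step, $\xi(h,a)\sim\mathsf L(m)$. At earlier steps, $\xi(h,a)\sim\mathsf L(m_p)$ with $p=p(\cdot\mid s,a)$.

Before the last step, the variance of $\xi(h,a)$ is

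$$
\zeta(2)\,(\sigma^2-\lambda^2)\Big(1-\sum_{s'}p(s'\mid s,a)^2\Big).
$$

So an action's reward is more uncertain when its outcome is harder to predict.

**Lemma 4.1.** *Let $Z,Z_1,Z_2,\dots\sim\mathsf L(m)$ and $K\sim\mathsf L(m_p)$ be independent. For every vector $q$,*

$$
K+\sum_jp_jZ_j\overset d=Z,
\qquad
\operatorname{smax}_\lambda\big((q_a+Z_a)_a\big)\overset d=\operatorname{smax}_\sigma(q)+Z .
$$

*Proof.* The first identity follows from the definition of $m_p$ and the rules for sums and multiples.

For the second, take independent copies $G,G_1,G_2,\dots$ of the centered Gumbel variable. Multiplying distribution functions gives $\max_a(q_a+bG_a)\overset d=\operatorname{smax}_b(q)+bG$ for every $b\ge0$. Since $m+g_\lambda=g_\sigma$, we also have $Z+\lambda G\overset d=\sigma G$. Therefore

$$
\begin{aligned}
\operatorname{smax}_\lambda\big((q_a+Z_a)_a\big)+\lambda G
&\overset d=\max_a(q_a+Z_a+\lambda G_a)\\
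&\overset d=\max_a(q_a+\sigma G_a)
\overset d=\operatorname{smax}_\sigma(q)+Z+\lambda G .
\end{aligned}
$$

The characteristic function of $\lambda G$ has no zeros, so this term can be canceled. ∎

The second identity is the known stability property from [5, 8]. For $\lambda=0$, the law of $K$ is also known, from work on stable densities and ratios of gamma functions [13, 14].

### 4.2 MaxEnt RL Solves the Transfer Problem

**Theorem 4.2.** *In any MDP, the canonical errors satisfy, for every reward $r$ and every policy $\nu$,*

$$
F_\lambda(\nu;r+\xi)\;\overset d=\;\max_\pi\Big\{J_r(\pi)+\alpha\mathcal H(\pi)-\lambda D_{\rm KL}(\pi\|\nu)\Big\}+Z,
\qquad Z\sim\mathsf L(m).
\tag{4}
$$

*In particular, (1) holds.*

*Proof.* If $\lambda>0$, delete the actions to which $\nu$ gives probability zero, since neither maximizer uses them, and set $\tilde r=r+\lambda\log\nu$. If $\lambda=0$, set $\tilde r=r$. The left side of (4) is $V^\lambda_{\tilde r+\xi}(s_1)$, and the maximum on the right is $V^\sigma_{\tilde r}(s_1)$.

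We show by backward induction that $D(h)=V^\lambda_{\tilde r+\xi}(h)-V^\sigma_{\tilde r}(h)$ has law $\mathsf L(m)$. By (2),

$$
Z_a:=Q^\lambda_{\tilde r+\xi}(h,a)-Q^\sigma_{\tilde r}(h,a)=\xi(h,a)+\sum_{s'}p(s'\mid s,a)\,D(h,a,s').
$$

Each $D(h,a,s')$ depends only on errors at histories that begin with $(h,a,s')$. Thus all terms on the right are independent, both for one action and across actions.

At the last step, $Z_a\sim\mathsf L(m)$ by definition. At earlier steps, this follows from the induction hypothesis and the first identity of Lemma 4.1. The second identity, applied with $q=Q^\sigma_{\tilde r}(h,\cdot)$, now gives $D(h)\sim\mathsf L(m)$. ∎

**Corollary 4.2.1.** *With the canonical errors, $\pi^\alpha_r$ solves the transfer problem for every $r$. For $\lambda>0$ it is the unique solution, and its fine-tuned value stochastically dominates that of every other initialization.*

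*Proof.* Let $\lambda>0$. The maximum in (4) is at most $V^\alpha_r(s_1)$. Equality requires $\pi=\pi^\alpha_r$ and $D_{\rm KL}(\pi\|\nu)=0$, so it holds exactly when $\nu=\pi^\alpha_r$. Stochastic dominance follows because the law of $Z$ does not depend on $\nu$.

Now let $\lambda=0$, and let $\rho_\xi(h,a)$ be the visitation probabilities of $\pi_\xi$. For every history-dependent reward $r'$,

$$
V^0_{r'+\xi}(s_1)\ge V^0_{r+\xi}(s_1)+\langle\rho_\xi,r'-r\rangle .
$$

Taking expectations and using (1) shows that $\mathbb E\rho_\xi$ is a subgradient of $r'\mapsto V^\alpha_{r'}(s_1)$ at $r$. It therefore equals the gradient, which is the visitation vector of $\pi^\alpha_r$. The entries at the last step give (3). ∎

The MaxEnt initialization thus maximizes every quantile of the fine-tuned value, as well as its mean. It is also Markov whenever $r$ is, even though the individual tasks are not.

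The construction gives a meaning to temperature annealing. Take a schedule $\alpha_0>\dots>\alpha_n=0$ and independent canonical errors $\xi_k$ with $(\lambda,\sigma)=(\alpha_k,\alpha_{k-1})$. Let the true reward be $r+\xi_1+\dots+\xi_n$, and reveal the errors one at a time. After $k<n$ of them are revealed, the sum of the rest is canonical with $(\lambda,\sigma)=(0,\alpha_k)$, because the functions $m$ telescope. At that stage, Thompson sampling is exactly MaxEnt RL on the posterior mean reward at temperature $\alpha_k$.

### 4.3 A Simple Example

Take $\alpha=1$, $\lambda=0$ and $r=0$. The agent either stops or gambles. Stopping leads to a state with one action. Gambling flips a fair coin between two states, each with two actions. The soft values of these choices are $0$ and $\log2$, so MaxEnt RL gambles with probability $2/3$.

If only the final actions had errors, the sampled values would be $G_0$ and $\log2+(G_1+G_2)/2$. The second has half the variance of a Gumbel variable, so the Gumbel-max argument does not apply.

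The canonical error on the gamble is $-\log|1-U|$, with $U$ uniform on the complex unit circle. This follows from $\mathbb E|1-U|^z=\Gamma(1+z)/\Gamma(1+z/2)^2$. Adding this error gives the gamble's value the law of $\log2+G$, and Thompson sampling gambles with probability $2/3$.

### 4.4 Returning to the Meta-POMDP

In the meta-POMDP of [7], an agent repeats episodes until it reproduces a hidden trajectory $\tau^*$, and it is told only whether it has succeeded. Let $\tau^*$ be generated by an expert who acts optimally for $r+\xi$, with canonical errors and $\lambda=0$. Where [7] charges $1$ for each failure, we charge $1/k$ for the $k$-th. With this change, no assumption on the dynamics is needed.

**Corollary 4.2.2.** *Among agents that repeat a single policy, $\pi^\alpha_r$ uniquely minimizes the expected charge. If there are $M$ trajectories, an agent with memory across episodes can save at most $\log(1+\log M)$.*

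*Proof.* By Corollary 4.2.1, $\tau^*$ has law $\pi^\alpha_r$. Given $\tau^*$, repeating $\nu$ costs

$$
\sum_{k\ge1}\frac{(1-\nu(\tau^*))^k}{k}=-\log\nu(\tau^*).
$$

The mean is uniquely minimized at $\nu=\pi^\alpha_r$, where it equals the entropy $H^*$ of $\tau^*$.

For the second claim we use the guessing argument of Arikan [1]. Run the agent while reporting failure every time, and let $N_\tau$ be the first episode that produces $\tau$. The finite values of $N_\tau$ are distinct, so $\sum_\tau1/N_\tau\le1+\log M$. The charge for target $\tau$ is at least $\log N_\tau$. By Jensen's inequality,

$$
\sum_\tau\pi^\alpha_r(\tau)\log N_\tau\ge H^*-\log\sum_\tau\frac1{N_\tau}.\qquad ∎
$$

## 5 Could the Question or the Answer Be Different?

One might suspect that many task distributions would work equally well, or that a similar construction could justify any regularizer. This section rules out both possibilities.

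### 5.1 MaxEnt RL Determines the Task Distribution

In this subsection, rewards and errors are Markov. On a tree this is no restriction.

A *shaping term* is a reward of the form $u(s)-\sum_{s'}p(s'\mid s,a)u(s')$. Adding one changes none of the policies $\pi^b_r$ [20], so errors can be identified only up to shaping. For a vector $y$ indexed by state-action pairs, write $y(s)=\sum_ay(s,a)$. The vectors orthogonal to all shaping terms form the space

$$
Y=\Big\{y:\ y(s_1)=0,\quad y(s')=\sum_{s,a}p(s'\mid s,a)\,y(s,a)\ \text{ for }s'\ne s_1\Big\}.
$$

This space contains the difference between the state-action visitation vectors of any two policies. Define

$$
\Phi(y)=\prod_s\frac{\prod_a\Gamma(1+y(s,a))}{\Gamma(1+y(s))}.
$$

Call an MDP *responsive* if $s_1$ has at least two actions and the probability of visiting each other state depends on the policy. Every tree that begins with a choice is responsive.

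**Theorem 5.1.** *Let the MDP be responsive, and let $\xi$ be an integrable Markov error with any joint distribution. Then $\pi^\alpha_r$ solves the transfer problem for every Markov $r$ if and only if*

$$
\mathbb E\,e^{-i\langle y,\xi\rangle}=\frac{\Phi(i\sigma y)}{\Phi(i\lambda y)}\qquad\text{for all }y\in Y. \tag{5}
$$

The proof is in Appendix B. Equation (5) determines the law of $\xi$ modulo shaping. On a responsive tree, the canonical errors are therefore the only possibility, even among correlated errors. In any responsive MDP, Bochner's theorem now shows that a suitable Markov error exists exactly when the right side of (5) is positive definite.

Perturbing only local terms is a common way to approximate Gibbs distributions [12]. The next corollary shows why our exact construction cannot always do the same.

**Corollary 5.1.1.** *If a responsive MDP has some $y\in Y$ with $\sum_sy(s)^2>\sum_{s,a}y(s,a)^2$, then no Markov error makes MaxEnt RL the solution for all $r$.*

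*Proof.* We have $\log\Gamma(1+z)=-\gamma z+\zeta(2)z^2/2+O(z^3)$. At the point $ty$, the right side of (5) therefore has log-modulus

$$
\tfrac12\zeta(2)(\sigma^2-\lambda^2)\,t^2\Big(\sum_sy(s)^2-\sum_{s,a}y(s,a)^2\Big)+O(t^3).
$$

This is positive for small $t\ne0$, which is impossible for a characteristic function. ∎

For example, let the first action select one of two corridors. Each corridor has three states, and each of these states has two actions that both move forward. Compare the two policies that select a corridor and then act uniformly. The sums in the corollary are $6$ and $5$. The inequality survives small random slips between the corridors.

### 5.2 Only Shannon Entropy Solves the Transfer Problem

Fix $n\ge2$, and let $\Omega$ be a continuous, strictly concave function on the probability simplex $\Delta_n$. We assume no symmetry, separability or differentiability. Consider MDPs whose states have either $n$ actions or one. The *$\Omega$-regularized policy* [10] maximizes

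$$
J_r(\pi)+\mathbb E_\pi\sum_t\Omega\big(\pi(\cdot\mid h_t)\big),
$$

where steps with one action contribute nothing. Let $H$ denote Shannon entropy.

**Theorem 5.2.** *For each $\lambda\ge0$, the following are equivalent.*

1. *Every such MDP has an error distribution under which the $\Omega$-regularized policy solves the transfer problem for all $r$.*
2. *The same holds for every deterministic tree.*
3. *$\Omega(p)=\alpha H(p)+\langle c,p\rangle$ for some $\alpha>0$ and $c\in\mathbb R^n$.*

The proof is in Appendix C. The linear term allows KL regularization toward a fixed action distribution. All other regularizers, including the Tsallis entropies [15], are excluded.

This result is a sequential phenomenon. In a two-armed bandit with $\lambda=0$, every $\Omega$ is a form of Thompson sampling, because its choice probability is a distribution function of the reward gap. Only entropy keeps this property as decisions are composed.

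## 6 Discussion

We have shown that, for any finite stochastic dynamics, the entropy bonus is exactly the value of adapting to a particular uncertain task. On trees that begin with a choice, this uncertainty is unique up to shaping. No other strictly concave regularizer has such an interpretation in every MDP.

The same results mark the limits of the interpretation. The canonical errors depend on the dynamics and on the fine-tuning price, and in general they must depend on history. We have not bounded the loss from using MaxEnt RL under other task distributions. Nor do the results imply efficient exploration, since a posterior computed from ordinary reward observations need not be canonical. Both questions remain open, as does the extension to continuous actions.

## Appendix A: Proof of Lemma 3.1

Identify each policy with its trajectory distribution. These distributions form a compact convex set, because a mixture of policies is reproduced by the policy that uses the mixture's conditional action probabilities given the history. Under this identification, $D_{\rm KL}$ is the ordinary KL divergence.

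Let $\bar\nu=\mathbb E\pi_\xi$. Then

$$
\mathbb E\,D_{\rm KL}(\pi_\xi\|\nu)=\mathbb E\,D_{\rm KL}(\pi_\xi\|\bar\nu)+D_{\rm KL}(\bar\nu\|\nu).
$$

Starting from $\bar\nu$ and fine-tuning to the same policies $\pi_\xi$ therefore gains $\lambda D_{\rm KL}(\bar\nu\|\nu)$ on average. If $\nu$ is optimal, it follows that $\bar\nu=\nu$.

Conversely, $F_\lambda(\cdot\,;r+\xi)$ is concave because KL divergence is jointly convex. The maximizer $\pi_\xi$ is unique, so Danskin's theorem gives the gradient $\lambda\pi_\xi(\tau)/\nu(\tau)$ at $\nu$. Hence, for every $\nu'$,

$$
F_\lambda(\nu';r+\xi)\le F_\lambda(\nu;r+\xi)+\lambda\sum_\tau\frac{\pi_\xi(\tau)}{\nu(\tau)}\big(\nu'(\tau)-\nu(\tau)\big).
$$

Under (3), the last term has mean zero. ∎

## Appendix B: Proof of Theorem 5.1

We express the transfer problem as a convolution equation and solve it with a Laplace transform. The transform is a ratio of gamma functions that becomes rational at zero temperature. Integrals of this kind also appear in [2].

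### B.1 A Convolution Equation

By (2), $\alpha\log\pi^\alpha_r$ differs from $r$ by a shaping term. Put $r'=\sigma r/\alpha$. Fine-tuning $\pi^\alpha_r$ on $r+\xi$ then yields $\pi^\lambda_{r'+\xi}$, while $\pi^\alpha_r=\pi^\sigma_{r'}$. By Definition 3.1 and Lemma 3.1, MaxEnt RL solves the transfer problem for all rewards exactly when

$$
\mathbb E\,\pi^\lambda_{r+\xi}(\tau)=\pi^\sigma_r(\tau)\qquad\text{for all }r,\tau. \tag{6}
$$

Let $X$ be the space of Markov rewards modulo shaping. Its dual is $Y$, and its dimension is $d=\sum_s(|A(s)|-1)$, where $A(s)$ is the action set at $s$.

For a deterministic Markov policy $\theta$ and $b>0$, define

$$
B_{b,\theta}(r)=\prod_s\pi^b_r(\theta(s)\mid s).
$$

Let $B_{0,\theta}(r)$ be the indicator that $\theta(s)$ is the unique maximizer of $Q^0_r(s,\cdot)$ at every $s$. No state is visited twice, so $\pi^b_r$ has the same trajectory distribution as the mixture of the policies $\theta$ with weights $B_{b,\theta}(r)$. For $b=0$, this holds outside the null set of rewards that produce ties.

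### B.2 The Laplace Transform

Fix $\theta$. Each class in $X$ has a unique representative that vanishes on all pairs $(s,\theta(s))$. Its remaining entries $x(s,a)$, for $a\ne\theta(s)$, are coordinates on $X$. The corresponding entries $y(s,a)$ are the dual coordinates on $Y$. Let $w\in Y$ have all of these coordinates equal to $1$.

**Lemma B.1.** *Lebesgue measure $dr$ in these coordinates does not depend on $\theta$. For $b\ge0$ and small $\varepsilon>0$, we have $e^{\varepsilon\langle w,r\rangle}B_{b,\theta}(r)\le1$. Moreover, for $z=\varepsilon w+iy$ with $y\in Y$,*

$$
\int_Xe^{\langle z,r\rangle}B_{b,\theta}(r)\,dr=\frac{\Phi(bz)}{\prod_s\prod_{a\ne\theta(s)}z(s,a)}, \tag{7}
$$

*and the integral converges absolutely.*

*Proof.* The function $B_{0,\theta}$ is the indicator of the negative orthant in the coordinates $x$. This gives the bound and (7) for $b=0$.

Let $b>0$, write $\pi=\pi^b_r$, and put $\ell(s,a)=\log\big(\pi(a\mid s)/\pi(\theta(s)\mid s)\big)$. By (2), $b\ell(s,a)$ equals $x(s,a)$ plus a smooth function of coordinates at later times. Thus $x\mapsto b\ell$ is a triangular bijection with Jacobian one. Changing variables from log-odds to probabilities gives

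$$
dr=b^d\prod_s\frac{d\pi(\cdot\mid s)}{\prod_a\pi(a\mid s)},
$$

which does not depend on $\theta$.

Since $r$ and $b\log\pi$ agree modulo shaping, the integrand in (7) is

$$
\prod_{s,a}\pi(a\mid s)^{\,bz(s,a)+\mathbb 1[a=\theta(s)]}.
$$

For small $\varepsilon$, every exponent has positive real part. This gives the bound and absolute convergence. The integral factors into Dirichlet integrals and equals

$$
b^d\prod_s\frac{\Gamma\big(1+bz(s,\theta(s))\big)\prod_{a\ne\theta(s)}\Gamma\big(bz(s,a)\big)}{\Gamma\big(1+bz(s)\big)}.
$$

Applying $\Gamma(v)=\Gamma(1+v)/v$ yields (7). ∎

### B.3 Necessity

Assume (6). Fix an action $a_0$ at $s_1$, and put $f_b=\sum_{\theta:\,\theta(s_1)=a_0}B_{b,\theta}$. By Fubini's theorem, for almost every $r$ the reward $r+\xi$ almost surely produces no ties. Comparing the probabilities of $a_0$ in (6) gives

$$
\mathbb Ef_\lambda(r+\xi)=f_\sigma(r)\qquad\text{for almost every }r. \tag{8}
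$$

By responsiveness, each $y(s)$ with $s\ne s_1$ is a nonzero linear form on $Y$. So is each $y(s,a)$: it is a dual coordinate for some $\theta$ if $s$ has several actions, and it equals $y(s)$ otherwise. The set $O\subset Y$ on which none of these forms vanishes is therefore open and dense.

For $g\in C_c^\infty(O)$, define the Schwartz function $\check g(r)=\int g(y)e^{i\langle y,r\rangle}dy$. Integrate (7) against $g$ and let $\varepsilon\to0$, using dominated convergence on both sides. Summing over the $\theta$ with $\theta(s_1)=a_0$ gives

$$
\int f_b(r)\check g(r)\,dr=\int g(y)\Phi(iby)C(y)\,dy,
\qquad
C(y)=\frac{y(s_1,a_0)\prod_{s\ne s_1}y(s)}{i^d\prod_{s,a}y(s,a)}.
$$

Replacing $g(y)$ by $g(y)e^{-i\langle y,\xi\rangle}$ replaces $f_b(r)$ on the left by $f_b(r+\xi)$. Taking expectations and using (8), we obtain

$$
\int g(y)C(y)\Big[\Phi(i\lambda y)\,\mathbb Ee^{-i\langle y,\xi\rangle}-\Phi(i\sigma y)\Big]dy=0 .
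$$

Neither $C$ nor $\Phi(i\lambda y)$ vanishes on $O$. Since $g$ is arbitrary, (5) holds on $O$, and by continuity on all of $Y$.

### B.4 Sufficiency

Assume (5). The function $\Phi(\sigma z)/\Phi(\lambda z)$ is holomorphic wherever $\operatorname{Re}z$ is small. A distribution whose characteristic function is analytic near zero has exponential moments near zero [17, Ch. 7]. Applying this to each coordinate of $\xi$ in $X$ and continuing analytically gives

$$
\mathbb Ee^{-\langle z,\xi\rangle}=\Phi(\sigma z)/\Phi(\lambda z)
$$

for small $\operatorname{Re}z$.

By (7), the functions $r\mapsto\mathbb EB_{\lambda,\theta}(r+\xi)$ and $B_{\sigma,\theta}$ have the same Laplace transform on $\varepsilon w+iY$. Uniqueness of Fourier transforms shows that they agree almost everywhere.

In fact they agree everywhere. For $\lambda>0$, both are continuous. For $\lambda=0$, the first is nonincreasing in each coordinate $x(s,a)$ and the second is continuous. In that case, summing over $\theta$ also shows that ties have probability zero. Mixing the policies $\theta$ with these weights gives (6). ∎

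## Appendix C: Proof of Theorem 5.2

Statement 3 implies statement 1 by Corollary 4.2.1, after adding $c_a$ to the canonical error of action $a$ at each state with $n$ actions. Statement 1 clearly implies statement 2. We now assume statement 2 and prove statement 3.

Put $\tilde\Omega=\Omega+\lambda H$ and

$$
W(q)=\max_{p\in\Delta_n}\ \langle p,q\rangle+\tilde\Omega(p).
$$

The maximizer $P(q)$ is unique, so $W$ is continuously differentiable with $\nabla W=P$. The function $W$ is convex and nondecreasing, and satisfies $W(q+t\mathbf 1)=W(q)+t$. The $\tilde\Omega$-regularized policy is found by backward induction, using $W$ for values and $P$ for action probabilities.

### C.1 Trajectories Are Substitutes

On a deterministic tree, identify trajectories with leaves and policies with distributions over leaves. Let $R$ be the vector of leaf returns, and let $\Xi$ be the vector of total errors along the trajectories.

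**Lemma C.1.** *Under the $\tilde\Omega$-regularized policy, raising the returns of some leaves cannot raise the probability of any other leaf.*

*Proof.* If $\lambda=0$, the probability of a leaf is the probability that it is the first maximizer of $R+\Xi$ in lexicographic order. The claim holds for each value of $\Xi$, and hence on average.

Let $\lambda>0$, and let $p$ be the $\tilde\Omega$-regularized policy for $R$. It maximizes $\langle p,R\rangle+S(p)+\lambda H(p)$, where $S$ is the expected sum of $\Omega$. The function $S$ is bounded and concave, being a sum of perspectives of $\Omega$. Entropy has infinite slope at the boundary, so $p$ has full support.

Linearizing $H$ at $p$ shows that $p$ is also the $\Omega$-regularized policy for the returns $R-\lambda\log p$. By assumption, $p$ solves the transfer problem for those returns. Lemma 3.1 then gives

$$
p_i=\mathbb E\left[\frac{e^{(R_i+\Xi_i)/\lambda}}{\sum_je^{(R_j+\Xi_j)/\lambda}}\right].
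$$

This is nonincreasing in $R_j$ for $j\ne i$. ∎

### C.2 How Fast Can a Probability Grow?

Take any deterministic tree with rewards, and mark one leaf. Let $f(x)$ be the $\tilde\Omega$-regularized value when $x$ is added to that leaf's return. We call such a function a *context*. Each context is convex and continuously differentiable, and $f'(x)$ is the probability of the marked leaf. The identity function is a context, and contexts are closed under translation of the argument.

Attach a state with rewards $q\in\mathbb R^n$ below the marked leaf, padding the other leaves with single-action steps of reward zero. The $i$-th new leaf has probability $f'(W(q))P_i(q)$. By Lemma C.1,

$$
f'(W(q'))P_i(q')\le f'(W(q))P_i(q)\qquad\text{if }q'\ge q\text{ and }q'_i=q_i. \tag{9}
$$

Define

$$
\kappa=\inf\{k\ge0:\ e^{-kx}f'(x)\text{ is nonincreasing for every context }f\}\in[0,\infty].
$$

Choose $q^0$ so that $P(q^0)$ is uniform, by taking $-q^0$ to be a supergradient of $\tilde\Omega$ at the uniform distribution. The context $x\mapsto W(q^0+xe_1)$ has derivative $1/n$ at zero, and its derivative tends to $1$. Hence $\kappa>0$.

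**Lemma C.2.** *Let $0<k<\kappa$. There is $\delta_0>0$ such that, for every $x$ and every $\delta\in[0,\delta_0)$, some context satisfies $f'(x+\delta)>0$ and $f'(x+\delta)\ge e^{k\delta}f'(x)$.*

*Proof.* For $\delta=0$, use the identity. Otherwise choose $k'\in(k,\kappa)$, a context $f$, and points $u<v$ with $f'(v)>e^{k'(v-u)}f'(u)$.

Suppose the conclusion fails at $(x,\delta)$. Applying this failure to the translates of $f$ gives $f'(t+\delta)\le e^{k\delta}f'(t)$ for all $t$. Since $f'$ is nondecreasing, it follows that $f'(v)\le e^{k(v-u+\delta)}f'(u)$. This is a contradiction when $\delta<(k'-k)(v-u)/k$. ∎

### C.3 Identifying the Regularizer

Let $q'\ge q$ with $q_i'=q_i$, and let $0<k<\kappa$. If $\delta=W(q')-W(q)$ is less than $\delta_0$, apply (9) to the context that Lemma C.2 provides at $x=W(q)$. This yields

$$
P_i(q')e^{kW(q')}\le P_i(q)e^{kW(q)}. \tag{10}
$$

Subdividing the segment from $q$ to $q'$ removes the restriction on $\delta$.

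Raising the second coordinate of $q^0$ slightly increases $W$ strictly and keeps $P_1$ positive. Thus (10) cannot hold for arbitrarily large $k$, and $\kappa<\infty$. By taking limits, (10) holds at $k=\kappa$, and $e^{-\kappa x}f'(x)$ is nonincreasing for every context.

Now let $q'=q+te_i$ with $t\ge0$. For each context $f$, the function $x\mapsto f(W(q+xe_i))$ is also a context. Therefore

$$
f'(W(q'))P_i(q')\le e^{\kappa t}f'(W(q))P_i(q).
$$

Using Lemma C.2, subdividing, and letting $k\uparrow\kappa$ as before, we get

$$
P_i(q')e^{\kappa W(q')}\le e^{\kappa t}P_i(q)e^{\kappa W(q)}. \tag{11}
$$

Together, (10) and (11) say that

$$
\beta_i(q)=P_i(q)\,e^{\kappa(W(q)-q_i)}
$$

is nonincreasing in every coordinate. It is also unchanged when the same constant is added to all coordinates. Any vector dominates any other after such a shift, so $\beta_i$ is constant. Evaluating at $q^0$ shows that this constant is positive.

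Since $\sum_iP_i=1$, we conclude that $W(q)=\kappa^{-1}\log\sum_i\beta_ie^{\kappa q_i}$. A continuous concave function on $\Delta_n$ is determined by its conjugate, so

$$
\Omega(p)=\big(\kappa^{-1}-\lambda\big)H(p)+\kappa^{-1}\sum_ip_i\log\beta_i .
$$

Strict concavity of $\Omega$ forces $\alpha=\kappa^{-1}-\lambda>0$. ∎
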